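# The limits of repeated depth trimming for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integrated depths rank curves through their marginal distributions, and trimming on these ranks gives a robust location estimate. We ask whether any such procedure, even when repeated, can be as robust as the best estimate. For processes bounded by one whose covariance operator has norm at most $1/r$, a maximum bias of order $r^{-1/2}$ is attainable under a fixed contamination level $\varepsilon\le1/4$. We prove that $R$ rounds of trimming, with arbitrary depths computed from marginals of fixed dimension and polynomially many trimmings per round, lose a factor of at least $r^{1/2^{R+1}}$, up to logarithms. The exponent is exact for $R=0$ and, when bivariate marginals are allowed, for $R=1$. To come within a logarithmic factor of the optimum, order $\log\log r$ rounds are necessary and order $\log r$ suffice. For finite-variance processes and small $\varepsilon$, we also find the exact order of the smallest bias attainable from $k$-dimensional marginals alone.

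**Key Words:** Data depth, functional data, maximum bias, reweighting, trimmed means.

**AMS subject classification:** 62G35, 62R10.

## 1 Introduction

On the real line, robust estimation of location takes two steps: the observations are ranked, and the central ones are averaged. Fraiman and Muniz (2001) carried this scheme over to curves. If $F_t$ is the distribution function of $X(t)$, their depth and population trimmed mean are

$$I(x)=1-\int_0^1\Big|\frac12-F_t(x(t))\Big|\,dt,\qquad \mu_\beta=\frac{E\big(X\,\mathbf 1\{I(X)\ge\beta\}\big)}{P(I(X)\ge\beta)}.\tag{1.1}$$

Only one-dimensional distributions enter $I$, so the computational burden of multivariate depth is avoided.

The same holds for the modified band depth of López-Pintado and Romo (2009). Nagy, Gijbels and Hlubinka (2017) use marginals of a higher, fixed dimension in order to detect outlying shapes. Limit theory for integrated depths and for depth-trimmed means can be found in Nagy et al. (2016) and Cholaquidis et al. (2025).

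In another line of work, the contamination error is governed by the largest eigenvalue of the covariance operator and not by its trace (Lai, Rao and Vempala 1.e. 2016; Diakonikolas et al. 2019; Lugosi and Mendelson 2021). Many of these methods also trim with scores built from low-order information, but they recompute the scores many times (Dong, Hopkins and Li 2019; Oliveira, Rico and Thompson 2026).

It is then natural to ask whether a better marginal depth, applied once or a few times, would achieve the same. We show that it would not. For every fixed number of rounds the loss is a power of the effective dimension, whatever the depths are and however the results are combined. To our knowledge, no lower bound of this kind on the number of rounds was available for robust location.

The proof uses ideas from the theory of statistical queries (Kearns 1998). Hiding a direction by matching moments is due to Diakonikolas, Kane and Stewart (2017). Dagan and Feldman (2020) use product measures with hidden signs against non-interactive learning of halfspaces. The new ingredient here is a contaminated Markov kernel which conceals an entire vector, transmits its mean, and keeps the covariance bounded. Such kernels can be composed, and each one costs the statistician a round.

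Section 2 defines the class of procedures. Section 3 states the bounds, and Section 4 describes what they leave open. The proofs are collected in the Appendix.

## 2 Marginal depths and repeated trimming

Curves are elements of $C[0,1]$, while $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$. We write $\mu(P)$ for the mean of $P$ and $\nu(f)$ for $\int f\,d\nu$. For a finite measure $\nu$ on $C[0,1]$, let $\mathcal M_k(\nu)$ be the family of all its $k$-dimensional marginals, that is, its images under the maps $x\mapsto(x(t_1),\dots,x(t_k))$. A *trimming* is a Borel function $w:C[0,1]\to[0,1]$, and $wP$ is the measure with density $w$ with respect to $P$.

**Definition 2.1.** A functional $T$ with values in $L^2[0,1]$ is of *type* $(k,M,R)$ if it is computed as follows.

1. In each round $j=0,1,\dots,R$, trimmings $w_{j,1},\dots,w_{j,M}$ are chosen as a function of what was observed in earlier rounds.
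2. The families $\mathcal M_k(w_{j,l}P)$, $1\le l\le M$, are then observed exactly.
3. $T(P)$ is a function of all the observations.

The trimmings of round $0$ are fixed in advance, typically as $w\equiv1$. We impose no continuity, equivariance or computability on the rules, and the trimmings need not be nested.

The pointwise median is of type $(1,1,0)$, and (1.1) is of type $(1,1,1)$. If a depth is computed from $k$-dimensional marginals, cut at a level $\beta$, recomputed on the remaining curves, and so on for $R$ cuts, the type is $(k,1,R)$. Reweighting schemes whose updates use only weighted means and covariances have $k=2$.

**Remark 2.1.** The parameter $M$ accommodates cuts at a prescribed proportion. If a depth is rounded to $M$ values, one round gives its distribution and the trimmed marginals at every threshold. Histograms of projections are covered in the same way. Our lower bound depends on $M$ only through $\log M$.

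Throughout, $r\ge2$ and $0<\varepsilon\le1/4$. We consider two assumptions on the law $P_0$ of the uncontaminated process.

**H1.** $\sup_t|X(t)|\le1$ a.s., and $\operatorname{Var}\langle v,X\rangle\le1/r$ whenever $\|v\|=1$.

**H2.** $E\|X-\mu(P_0)\|^2\le1$, and $\operatorname{Var}\langle v,X\rangle\le1/r$ whenever $\|v\|=1$.

H1 implies H2. The number $r$ is an effective dimension, which is large when the process decorrelates quickly. For instance, the covariance $2^{-p|t-s|}$ in the simulations of Fraiman and Muniz (2001) satisfies H2 with $r=(p\log2)/2$.

Following Huber (1964), the maximum bias under H$i$ is

$$B_i(T)=\sup\big\|T\big((1-\varepsilon)P_0+\varepsilon Q\big)-\mu(P_0)\big\|,\qquad i=1,2,$$

where $P_0$ satisfies H$i$ and $Q$ is any law on $C[0,1]$.

We will use the following consequence of Jensen's inequality. If two probability measures satisfy $\nu\ge p\nu'$ with $p>0$, then

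$$\langle v,\mu(\nu')-\mu(\nu)\rangle^2\le p^{-1}\operatorname{Var}_\nu\langle v,X\rangle.\tag{2.1}$$

Two uncontaminated laws compatible with the same $P$ have a common part of mass at least $2/3$. By (2.1), their means differ by at most $2\sqrt{3/(2r)}$. An unrestricted functional can return the mean of any compatible law, and therefore achieves

$$\sqrt r\,B_i(T)\le3.\tag{2.2}$$

This is the benchmark for what follows.

## 3 Maximum bias results

**Theorem 3.1.** *There is an absolute constant $c>0$ such that every functional $T$ of type $(k,M,R)$ satisfies*

$$\sqrt r\,B_1(T)\ \ge\ r^{1/2^{R+1}}\left(\frac{c\,\varepsilon}{(R+1)^3L^2}\right)^{R+1},\qquad L=k\log\big((R+2)r\big)+\log\frac M\varepsilon .$$

For fixed $R$ and $\varepsilon$, the right side grows as a power of $r$ even if $k$ and $\log M$ are themselves sufficiently small powers of $r$. The same bound holds for $B_2$, since $B_2\ge B_1$.

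The next result goes in the opposite direction. It adapts the recursive projection method of Lai, Rao and Vempala (2016).

**Theorem 3.2.** *For every integer $s\ge1$ there is a functional of type $(2,M,2s-1)$, with $M\le5r^{3/2}$, such that*

$$\sqrt r\,B_1(T)\le9\sqrt s\;r^{1/(2s+2)}.$$

**Corollary 3.1.** *Fix $\varepsilon$ and $A\ge3/2$, and let $r\to\infty$.*

*(a) Fix $k\ge2$ and let $M=\lceil5r^A\rceil$. The infimum of $\sqrt r\,B_1(T)$ over type $(k,M,R)$ is $r^{1/2+o(1)}$ for $R=0$ and $r^{1/4+o(1)}$ for $R=1$. For every fixed $R$ it is at least $r^{1/2^{R+1}-o(1)}$.*

*(b) If $k$, $\log M$ and $\sqrt r\,B_1(T)$ are all at most $(\log r)^A$, then $R\ge(1-o(1))\log_2\log r$. With $k=2$, $M\le 5r^{3/2}$ and $R=2\lceil\log r\rceil-1$, one can achieve $\sqrt r\,B_1(T)=O(\sqrt{\log r})$.*

When there is no trimming, the dependence on $k$ and $\varepsilon$ can be determined up to absolute constants. This also gives a bound for estimates of the form (1.1), with any marginal depth in place of $I$.

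**Theorem 3.3.** *Let $\varepsilon\le1/128$ and $k\ge1$.*

*(a) Over all functionals that depend on $P$ only through $\mathcal M_k(P)$,*

$$\frac{\sqrt\varepsilon}4\Big(\frac1{\sqrt r}+\frac1k\Big)\le\inf_TB_2(T)\le12\sqrt\varepsilon\Big(\frac1{\sqrt r}+\frac1k\Big).$$

*(b) Let $T(P)=\int xw\,dP\big/\int w\,dP$, where the trimming $w$ is determined by $\mathcal M_k(P)$. If $T$ is defined on the contamination neighbourhoods, then $B_2(T)\ge\varepsilon^{3/2}/(6k)$ for every $r$.*

Thus, without trimming, marginals of dimension of order $\sqrt r$ are necessary and sufficient for a bias of order $\sqrt{\varepsilon/r}$.

The upper bound in (a) uses the unitary operator introduced by Kothari and O'Donnell (2023) for quantum mean estimation. The lower bound follows the polynomial method of Nisan and Szegedy (1994). Its connection with equality of marginals is explained by Bogdanov et al. (2016).

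## 4 Scope of the results

The exact exponent for $R\ge2$ remains open, as does the gap between $\log\log r$ and $\log r$ in Corollary 3.1. The bounds concern the asymptotic bias, in the worst case over H1 or H2. The processes used for Theorem 3.1 are bounded and have Lipschitz paths, but they are not Gaussian.

Definition 2.1 does not include depths that need a continuum of non-marginal averages, such as the spatial depth or the unmodified band depth. Quantiles of a depth are covered after rounding, as in Remark 2.1.

## Appendix

We write $|\ell|$ for the variation of a signed measure $\ell$, and $\|\ell\|$ for the total mass of $|\ell|$. Two classical facts will be needed.

The first is Markov's inequality (Borwein and Erdélyi 1995). For a polynomial $q$ of degree at most $K$,

$$\sup_{[0,1]}|q'|\le2K^2\sup_{[0,1]}|q|.\tag{A.1}$$

The second is Gaussian hypercontractivity (Nelson 1973), applied to an exponential. For $Z$ standard normal and $p\ge2$,

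$$\big(E|e^{sZ-s^2/2}-1|^p\big)^{1/p}\le\big(e^{(p-1)s^2}-1\big)^{1/2}.\tag{A.2}$$

Let $\Omega_m=\{-1,1\}^m$, and write $x^S=\prod_{i\in S}x_i$.

**Lemma A.1.** *Let $m$ divide $n$, and let $g:\{1,\dots,n\}\to\{1,\dots,m\}$ take each value $n/m$ times. Let $K\ge\max(1,\log m)$ be an integer, let $0<\gamma\le1/2$, and put $b=\gamma/(128K^2)$. For $\sigma\in\Omega_n$ and $z\in\Omega_m$, let $G_\sigma(z,\cdot)$ be the product law on $\Omega_n$ with coordinate means*

$$b\,\sigma_iz_{g(i)}/\sqrt m,\qquad1\le i\le n.$$

*There are probability measures $W_\sigma(z,\cdot)$ and $\nu_\sigma$ on $\Omega_n$, with $\nu_\sigma$ independent of $z$, such that:*

*(i) $W_\sigma(z,\cdot)\ge(1-\gamma)G_\sigma(z,\cdot)$;*

*(ii) for every $z$ and every $f:\Omega_n\to[-1,1]$, with $\sigma$ uniform on $\Omega_n$,*

$$E_\sigma|W_\sigma(z,f)-\nu_\sigma(f)|\le13\cdot4^{-K}.$$

**Proof.** Put $\rho=1/(8\sqrt K)$ and $a=\gamma/(16K^{3/2})$, so that $b=\rho a$.

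*Step 1: a fixed function sees only low moments.* For $y\in\mathbb R^m$ let $\theta(y)=\rho|y|_\infty$. If $\theta(y)\le1$, let $p_{\sigma,y}$ be the product law on $\Omega_n$ with means $\rho\sigma_iy_{g(i)}$. Otherwise let it be the uniform law.

Expand $f=\sum_S\hat f(S)x^S$, where $\sum_S\hat f(S)^2\le1$, and define

$$F_\sigma(y)=p_{\sigma,y}(f),\qquad F^\circ_\sigma(y)=\sum_{|S|<2K}\hat f(S)\,\sigma^S\prod_{i\in S}\rho y_{g(i)}.$$

The functions $\sigma^S$ are orthonormal. If $\theta(y)\le1$, then $F_\sigma(y)$ is the same sum taken over all $S$, so $E_\sigma(F_\sigma-F_\sigma^\circ)^2\le\theta^{4K}$. If $\theta(y)>1$, then $|F_\sigma|\le1$ and $E_\sigma(F_\sigma^\circ)^2\le\theta^{4K}$. In both cases

$$E_\sigma|F_\sigma(y)-F^\circ_\sigma(y)|\le2\theta(y)^{2K}.\tag{A.3}$$

*Step 2: removing $z$ from the low moments.* Let $t_0=1/(4K^2)$. For $q$ of degree at most $K$, (A.1) gives

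$$\sup_{[0,1]}|q|\le\sup_{[t_0,1]}|q|+\tfrac12\sup_{[0,1]}|q|,$$

and so $|q(0)|\le2\sup_{[t_0,1]}|q|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\ell$ on $[t_0,1]$ with $1\le\|\ell\|\le2$ and $\ell(q)=q(0)$ for all such $q$.

Let $N_{y,t}$ be the normal law on $\mathbb R^m$ with mean $y$ and covariance $tI$. If $h$ is a polynomial on $\mathbb R^m$ of degree less than $2K$, then $t\mapsto N_{y,t}(h)$ is a polynomial of degree less than $K$ with value $h(y)$ at zero. Hence $\int N_{y,t}(h)\,\ell(dt)=h(y)$.

Put $u=az/\sqrt m$, a vector of length $a$, and define

$$\Lambda=\int N_{0,t}\,\frac{|\ell|(dt)}{\|\ell\|},\qquad\Theta_z=\gamma\Lambda-(1-\gamma)\int(N_{u,t}-N_{0,t})\,\ell(dt).$$

The signed measure $\Theta_z$ has total mass $\gamma$. Moreover,

$$\begin{aligned}\Delta&:=\big[(1-\gamma)\delta_u+\Theta_z\big]-\big[(1-\gamma)\delta_0+\gamma\Lambda\big]\\&\ =(1-\gamma)\Big[\delta_u-\delta_0-\int(N_{u,t}-N_{0,t})\,\ell(dt)\Big]\end{aligned}$$

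annihilates every polynomial of degree less than $2K$.

*Step 3: $\Theta_z$ is nearly positive.* Under $N_{0,t}$, the density $D_t=dN_{u,t}/dN_{0,t}$ is distributed as $e^{sZ-s^2/2}$, with $s=a/\sqrt t\le2Ka$. Since $2Ks^2\le1$, (A.2) yields

$$\big(E|D_t-1|^{2K}\big)^{1/(2K)}\le2s\sqrt K\le\gamma/4.$$

Using $(v-1)_+\le v^{2K}$ for $v\ge0$, the negative part of $\Theta_z$ has mass at most

$$\sup_tE\big(2|D_t-1|-\gamma\big)_+\le\gamma\sup_tE\big(2|D_t-1|/\gamma\big)^{2K}\le\gamma4^{-K}.$$

Let $\Theta_z'$ be the positive part of $\Theta_z$, rescaled to mass $\gamma$. Then $\|\Theta'_z-\Theta_z\|\le2\gamma4^{-K}\le4^{-K}$.

*Step 4: the kernels.* Define

$$W_\sigma(z,\cdot)=\int p_{\sigma,y}\,\big[(1-\gamma)\delta_u+\Theta_z'\big](dy),\qquad\nu_\sigma=\int p_{\sigma,y}\,\big[(1-\gamma)\delta_0+\gamma\Lambda\big](dy).$$

As $p_{\sigma,u}=G_\sigma(z,\cdot)$, (i) holds. Since $\Delta(F^\circ_\sigma)=0$, (A.3) gives

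$$E_\sigma|W_\sigma(z,f)-\nu_\sigma(f)|\le4^{-K}+2\int\theta^{2K}\,d|\Delta|.$$

The measure $|\Delta|$ is dominated by a mixture, of total mass at most $6$, of laws $N_{y,t}$ with $|y|_\infty\le1$ and $0\le t\le1$. We have $EZ^{2K}\le(2K)^K$ and $m\le e^K$. Thus, under each of these laws, the $L^{2K}$ norm of $\theta$ is at most

$$\rho\big(1+m^{1/(2K)}\sqrt{2K}\big)\le4\rho\sqrt K=1/2.$$

The last integral is therefore at most $6\cdot4^{-K}$, which proves (ii). ∎

**Lemma A.2** (Auerbach). *A space $\mathcal S$ of real functions on a finite set has a basis $(f_i)$ and points $(x_i)$ such that $|f_i|\le1$ and $f_i(x_l)=\delta_{il}$. Every signed measure $\Delta$ agrees on $\mathcal S$ with $\sum_i\Delta(f_i)\delta_{x_i}$.*

**Proof.** Take any basis $(h_i)$ and choose the points to maximize $|\det(h_i(x_l))|$. Cramer's rule bounds the interpolating basis by one. The last claim follows from $f=\sum_if(x_i)f_i$. ∎

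**Proof of Theorem 3.1.**

Let $J=R+1$, and let $d=2^\kappa$ be the smallest power of two with $d\ge Jr$. Let $\varphi_i$ be the tent function of height one on $[(i-1)/d,i/d]$. These functions are orthogonal, with $\|\varphi_i\|^2=1/(3d)$. We identify $x\in\Omega_d$ with the curve $\sum_ix_i\varphi_i$.

Set

$$N=1+JM(d+1)^k,\qquad\gamma=\frac\varepsilon{2J},\qquad\eta_j=\frac{\varepsilon}{(2N)^{j+1}}.$$

Since $\log(N/\varepsilon)\le3L$, there is an integer $K\le CJL$, with $C$ absolute, such that $K\ge\max(1,\log d)$ and

$$26(J+1)N\,4^{-K}<\eta_R.\tag{A.4}$$

The constant of Lemma A.1 then satisfies $b\ge c'\varepsilon/(J^3L^2)$, with $c'>0$ absolute.

*Step 1: two uncontaminated processes.* Put $m_j=2^{\lceil\kappa/2^j\rceil}$ for $0\le j\le R$, and $m_{R+1}=1$. Then $m_0=d$, each $m_{j+1}$ divides $m_j$, and

$$\tfrac12m_{j+1}^2\le m_j\le m_{j+1}^2\quad(j<R),\qquad m_R\ge d^{1/2^R}.$$

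Let $\sigma_0,\dots,\sigma_R$ be independent, with $\sigma_j$ uniform on $\Omega_{m_j}$. Lemma A.1, applied with the sign vector $\sigma_j$, gives kernels $G_j,W_j$ from $\Omega_{m_{j+1}}$ to $\Omega_{m_j}$ and a law $\nu_j$ on $\Omega_{m_j}$. With kernels acting on measures from the right, define

$$P_0^\pm=\delta_{\pm1}G_R\cdots G_0,\qquad\Gamma^\pm=\delta_{\pm1}W_R\cdots W_0.$$

By part (i) of the lemma,

$$\Gamma^\pm\ge(1-\gamma)^JP_0^\pm\ge(1-\varepsilon/2)P_0^\pm.\tag{A.5}$$

Fix the sign vectors. The law $G_j(z,\cdot)$ has covariance at most $I$ and mean $A_jz$, where $A_j$ is linear and

$$|A_jz|^2=b^2\frac{m_j}{m_{j+1}^2}|z|^2,\qquad z\in\mathbb R^{m_{j+1}}.$$

For $j<R$, $A_j$ is a contraction, and the input of $G_R$ is deterministic. By the law of total covariance, $P_0^\pm$ has covariance at most $JI$ in $\mathbb R^d$. As a law on curves, its covariance operator has norm at most $J/(3d)\le1/r$. Hence H1 holds.

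The two means are $\pm A_0\cdots A_R1$. As curves they are $\pm h$, where

$$\|h\|\ge\Big(\frac b{\sqrt2}\Big)^J\sqrt{\frac{m_R}{3d}}\ge\Big(\frac b{\sqrt2}\Big)^J\frac{r^{1/2^J}}{\sqrt{6Jr}}.\tag{A.6}$$

*Step 2: one sign vector per round.* For $0\le j\le R$ let

$$\Gamma_j=\nu_jW_{j-1}\cdots W_0,$$

so that $\Gamma_0=\nu_0$. This law depends only on $\sigma_0,\dots,\sigma_j$. Let $\Gamma_{R+1}$ denote either $\Gamma^+$ or $\Gamma^-$.

Suppose that $f:\Omega_d\to[-1,1]$ is chosen as a function of $\sigma_0,\dots,\sigma_{j-1}$. We claim that

$$E|\Gamma_{j+1}(f)-\Gamma_j(f)|\le13\cdot4^{-K}.\tag{A.7}$$

Put $\tilde f=W_{j-1}\cdots W_0f$ and $\nu_{R+1}=\delta_{\pm1}$. The difference in (A.7) equals

$$\int\big[W_j(z,\tilde f)-\nu_j(\tilde f)\big]\,\nu_{j+1}(dz).$$

Neither $\tilde f$ nor $\nu_{j+1}$ depends on $\sigma_j$. The claim follows from part (ii) of Lemma A.1, conditionally on the other sign vectors.

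*Step 3: exact agreement of the observations.* Each value $x(t)$ depends on at most one coordinate of $x\in\Omega_d$. For a law $P$ on $\Omega_d$, the family $\mathcal M_k(wP)$ is therefore determined by the integrals $P(wx^S)$ with $|S|\le k$.

We construct increasing function spaces $\mathcal S_j$ and probability measures $P^{[j]}$ on $\Omega_d$, for $0\le j\le R$, with these properties:

- $\mathcal S_j$ is spanned by $1$ and the functions $w_{i,l}x^S$, with $i\le j$, $l\le M$ and $|S|\le k$. Here the $w_{i,l}$ are the trimmings that $T$ chooses when applied to $P^{[j]}$. In particular, $\dim\mathcal S_j\le N$.
- $\mathcal S_j$ depends only on $\sigma_0,\dots,\sigma_{j-1}$, and $P^{[j]}$ only on $\sigma_0,\dots,\sigma_j$.
- Let $(f_{j,i},x_{j,i})$ be given by Lemma A.2 for $\mathcal S_j$, selected by a fixed rule, and let $U_j=\sum_i\delta_{x_{j,i}}$. Then
$$P^{[j]}=(1-\varepsilon/2)\Gamma_j+\eta_jU_j+Q_j,\qquad Q_j\ge0.\tag{A.8}$$

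The space $\mathcal S_0$ is fixed in advance. As $N\eta_0=\varepsilon/2$, a fixed $Q_0\ge0$ completes (A.8) to total mass one.

Suppose that $P^{[j]}$ has been constructed, with $j<R$. Apply $T$ to it and let the trimmings chosen for round $j+1$ define $\mathcal S_{j+1}$. This space depends only on $\sigma_0,\dots,\sigma_j$. Put

$$\Delta_j=(1-\varepsilon/2)(\Gamma_j-\Gamma_{j+1})-\eta_{j+1}U_{j+1},$$

$$Q_{j+1}=Q_j+\sum_i\big(\eta_j+\Delta_j(f_{j,i})\big)\delta_{x_{j,i}},$$

and define $P^{[j+1]}$ by (A.8). Then

$$P^{[j+1]}-P^{[j]}=\sum_i\Delta_j(f_{j,i})\delta_{x_{j,i}}-\Delta_j,$$

which vanishes on $\mathcal S_j$ by Lemma A.2. In particular, the total mass is still one. Since $N\eta_{j+1}=\eta_j/2$, we have $Q_{j+1}\ge0$ provided that

$$|\Gamma_j(f_{j,i})-\Gamma_{j+1}(f_{j,i})|\le\eta_j/2\quad\text{for all }i.\tag{A.9}$$

In that case $P^{[j+1]}$ produces the same observations as $P^{[j]}$ in rounds $0,\dots,j$. It therefore produces the same trimmings in rounds $0,\dots,j+1$, and the three properties persist. If (A.9) fails, we stop and set all later basis functions to zero. This preserves the stated dependence on the sign vectors.

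For $j=R$ we perform the same step twice, with $U_{R+1}=0$ and with $\Gamma_{R+1}$ equal to $\Gamma^+$ and to $\Gamma^-$. Call the resulting measures $P^+$ and $P^-$.

Altogether, (A.9) comprises at most $(J+1)N$ conditions. By (A.7), each fails with probability at most $26\cdot4^{-K}/\eta_R$. By (A.4), all of them hold for some choice of the sign vectors, which we now fix.

Then $P^+$ and $P^-$ are probability measures that agree with $P^{[R]}$ on $\mathcal S_R$. By induction on the rounds they yield identical observations, so $T(P^+)=T(P^-)$. By (A.5),

$$P^\pm\ge(1-\varepsilon/2)\Gamma^\pm\ge(1-\varepsilon)P_0^\pm .$$

Thus $P^\pm$ is an $\varepsilon$-contamination of a law that satisfies H1 and has mean $\pm h$. Consequently $B_1(T)\ge\|h\|$. The theorem follows from (A.6) and the bound on $b$, since $\sqrt{6J}\le3^J$. ∎

**Proof of Theorem 3.2.**

We first clip every curve pointwise to $[-1,1]$. This leaves $P_0$ unchanged, and the clipped marginals are determined by the original ones. So we may assume that $\sup_t|X(t)|\le1$ under $P$. Put $\lambda=1/r$, $q=r^{1/(s+1)}$ and $\mu=\mu(P_0)$.

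We construct subspaces $L^2[0,1]=V_0\supset V_1\supset\dots\supset V_s$, with orthogonal projections $\Pi_j$ and dimensions $d_j\le r/q^j$ for $j\ge1$.

In round $0$ take $w_0\equiv1$ and $P^{(0)}=P$. The bivariate marginals give the mean and the covariance operator, whose trace is at most $1$. Let $V_1$ be spanned by the eigenvectors with eigenvalue above $25q\lambda$. Then $d_1\le r/q$.

In round $2j-1$ take an orthonormal basis $(e_i)$ of $V_j$, and use the trimmings

$$\mathbf 1\{\langle e_i,x\rangle\le a\},\qquad a\in\sqrt\lambda\,\mathbb Z\cap[-2,2].$$

There are at most $5r^{3/2}$ of them, and their masses locate a median of $\langle e_i,X\rangle$ to within $\sqrt\lambda$. By Chebyshev's inequality, $P$ gives mass at least $9/16$ to the event $|\langle e_i,X-\mu\rangle|\le2\sqrt\lambda$. We thus obtain $c_j\in V_j$ with

$$\|c_j-\Pi_j\mu\|\le3\sqrt{d_j\lambda}.$$

If $j<s$, use in round $2j$ the trimming

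$$w_j=\mathbf 1\{\|\Pi_jx-c_j\|\le5\sqrt{d_j\lambda}\}.$$

Since $E_{P_0}\|\Pi_j(X-\mu)\|^2\le d_j\lambda$, we have $P_0(w_j)\ge3/4$. Let $P^{(j)}$ be $P$ conditioned on $w_j=1$. Under $P^{(j)}$, the covariance of $\Pi_jX$ has trace at most $25d_j\lambda$. Let $V_{j+1}$ be spanned by its eigenvectors with eigenvalue above $25q\lambda$. Then $d_{j+1}\le d_j/q$.

For $0\le j<s$, let $P_0^{(j)}$ be $P_0$ conditioned on $w_j=1$. We have $P^{(j)}\ge\frac9{16}P_0^{(j)}$ and $P_0\ge\frac34P_0^{(j)}$. Two applications of (2.1) give

$$\|(\Pi_j-\Pi_{j+1})(\mu(P^{(j)})-\mu)\|\le\tfrac{20}3\sqrt{q\lambda}+\sqrt{4\lambda/3}\le8\sqrt{q\lambda}.$$

Define $T(P)=c_s+\sum_{j<s}(\Pi_j-\Pi_{j+1})\mu(P^{(j)})$. By orthogonality and $d_s\le q$,

$$\|T(P)-\mu\|^2\le(64s+9)q\lambda\le81sq\lambda.\qquad∎$$

**Proof of Corollary 3.1.**

The lower bounds in (a) follow from Theorem 3.1. For the upper bounds, take $T\equiv0$ when $R=0$, and $s=1$ in Theorem 3.2 when $R=1$.

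For (b), suppose that $R+1\le(1-\delta)\log_2\log r$ with $\delta>0$ fixed. The logarithm of the bound in Theorem 3.1 is then at least $(\log r)^\delta-O((\log\log r)^2)$, which eventually exceeds $A\log\log r$. The last assertion is Theorem 3.2 with $s=\lceil\log r\rceil$. ∎

**Proof of Theorem 3.3.**

*A bounded test function.* Fix $\mu\in L^2[0,1]$, a unit vector $v$ and $a>0$. We construct a function $f$ such that $|f|\le1/2$, the integral $P(f)$ is determined by $\mathcal M_k(P)$, and

$$|f(x)-a\langle v,x-\mu\rangle|\le4a^2\big(\langle v,x-\mu\rangle^2+\|x-\mu\|^2/k^2\big).\tag{A.10}$$

Work in the complex space $L^2(v^2dt)$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|_v$. Put

$$y=\frac{a(x-\mu)}{kv},\qquad m=(y,1)=\frac ak\langle v,x-\mu\rangle,\qquad s=|y|_v\le\frac ak\|x-\mu\|.$$

Let $U$ be multiplication by $(1+iy)/(1-iy)$, followed by the reflection $\psi\mapsto2(\psi,1)1-\psi$. This operator is unitary. Define

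$$f(x)=\tfrac12\operatorname{Im}(U^k1,1),$$

so that $|f|\le1/2$.

The last reflection does not change the inner product with $1$. Expanding the other $k-1$ expresses $(U^k1,1)$ as a linear combination of products of at most $k$ integrals of the form $\int\big(\frac{1+iy}{1-iy}\big)^jv^2dt$. The integrands in parentheses have modulus one, and at time $t$ they depend on $x$ only through $x(t)$. By Fubini's theorem, $\mathcal M_k(P)$ determines $P(f)$.

Direct calculation gives $U(1-iy)=1-iy+2im$. Hence

$$U^j1-1=i(U^jy-y)+2im\sum_{l<j}U^l1.$$

With $\omega=s+k|m|$, it follows that $|U^j1-1|_v\le2\omega$ for $0\le j\le k$. Taking $j=k$ and pairing with $1$, we get

$$(U^k1,1)-1-2ikm=i(y,U^{-k}1-1)+2im\sum_{l<k}(U^l1-1,1).$$

Since $|U^{-k}1-1|_v=|U^k1-1|_v$, the right side has modulus at most

$$2\omega s+4\omega k|m|\le4\omega^2\le8(s^2+k^2m^2).$$

This proves (A.10).

*The upper bound in (a).* Let $P_0$ and $P_0'$ satisfy H2 and have $\varepsilon$-contaminations with the same $k$-dimensional marginals. Write $\mu=\mu(P_0)$ and $\mu(P_0')=\mu+Dv$, with $D\ge0$ and $\|v\|=1$. Then

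$$|P_0(f)-P_0'(f)|\le\varepsilon/(1-\varepsilon)\le2\varepsilon.$$

By (A.10), for every $a>0$,

$$aD\le2\varepsilon+8a^2(r^{-1}+k^{-2}+D^2).$$

Optimizing over $a$ gives $D^2\le64\varepsilon(r^{-1}+k^{-2}+D^2)$. As $\varepsilon\le1/128$, we obtain $D^2\le128\varepsilon(r^{-1}+k^{-2})$. It suffices to let $T$ return the mean of any law that satisfies H2 and is compatible with $\mathcal M_k(P)$.

*The lower bound in (a).* Let $x_0$ be the constant curve $(\varepsilon r)^{-1/2}$. The law $(1-\varepsilon)\delta_0+\varepsilon\delta_{x_0}$ satisfies H2, and it is also a contamination of $\delta_0$. Hence $B_2(T)\ge\frac12\sqrt{\varepsilon/r}$.

Next put $p_0=\varepsilon/k^2$, take an integer $d\ge r$, and define the tents $\varphi_i$ as before. Let $\pi_p$ be the law of

$$\sqrt{3/p_0}\sum_{i=1}^d\xi_i\varphi_i,$$

where the $\xi_i$ are independent Bernoulli variables with parameter $p$. Both $\pi_0$ and $\pi_{p_0}$ satisfy H2, and their means are at distance $\sqrt\varepsilon/k$. The $k$-dimensional marginals of $\pi_p$ are polynomials in $p$ of degree at most $k$.

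By (A.1), $|q(p_0)-q(0)|\le2\varepsilon\sup_{[0,1]}|q|$ for polynomials $q$ of degree at most $k$. So there is a signed measure $\ell$ on $[0,1]$ with $\|\ell\|\le2\varepsilon$ and $\ell(q)=q(p_0)-q(0)$ for all such $q$. Its parts $\ell^\pm$ have equal masses, at most $\varepsilon$.

Normalize $\delta_0+\ell^+$ and $\delta_{p_0}+\ell^-$, and use them as mixing distributions for $\pi_p$. The resulting laws are $\varepsilon$-contaminations of $\pi_0$ and $\pi_{p_0}$, and they have the same $k$-dimensional marginals. Thus $B_2(T)\ge\sqrt\varepsilon/(2k)$. Averaging the two bounds proves (a).

*Part (b).* Apply the last construction at level $\varepsilon/2$. It gives laws $P,P'$ with equal marginals, whose uncontaminated means $\mu,\mu'$ are at distance $D=\sqrt{\varepsilon/2}/k$. They lead to the same trimming $w$. Exchanging them if necessary, assume that $P'(w)\ge P(w)$.

The law $P''=(1-\varepsilon/2)P+(\varepsilon/2)P'$ has the same marginals, and it is an $\varepsilon$-contamination of the law with mean $\mu$. Moreover,

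$$T(P'')=(1-\tau)T(P)+\tau T(P')\qquad\text{for some }\tau\in[\varepsilon/2,1].$$

Therefore $B_2(T)\ge\|T(P'')-\mu\|\ge\tau D-B_2(T)$. This gives $B_2(T)\ge\varepsilon D/4\ge\varepsilon^{3/2}/(6k)$. ∎
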